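# Optimal Decoding of (Learned) Count-Min and Count-Sketch under Near-Zipfian Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Count-Min and Count-Sketch answer a frequency query with the minimum or the median of $k$ counters. Aamand, Indyk and Vakilian analyzed these two rules on Zipfian inputs. They found that, for a fixed total of $B$ counters, a constant number of rows is best. Their lower bounds do not apply to other ways of reading the table.

We determine the expected error of the best possible decoder. Assume that the hash functions are truly random, that $k\ge3$, and that there are $n\ge CB\log^2(2k)$ items for a large constant $C$. Assume also that the $j$-th largest frequency is within a factor $1\pm\eta$ of $1/j$, for a fixed $\eta\in(0,1)$. For Count-Sketch, and for Count-Min of even width, the optimal worst-case expected error per item is

$$\Theta\left(\frac{\sqrt{\min\{k,\log(n/B)\}}}{B}\right).$$

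The same holds for the frequency-weighted error when $n$ is polynomial in $B$. The lower bound applies to decoders that have unlimited time and know the whole table, the hash functions and the multiset of frequencies. In particular, on these inputs the median of three rows beats every decoder for $B$ dense random sign measurements by a factor of order $\sqrt{\log(n/B)}$. We extend the per-item bound to all Zipf exponents above $1/2$, and show that a perfect heavy hitter oracle removes its dependence on $k$.

## 1 Introduction

In the frequency estimation problem we summarize a stream over $n$ items in small space, so that the frequency $f_x$ of any item $x$ can later be approximated. Count-Min (CM) [CM05] and Count-Sketch (CS) [CCF02] do so with a table of $B$ counters, arranged in $k$ rows with one hash function each. Hsu et al. [HIKV19] introduced learned versions, in which items predicted to be heavy bypass the table and are counted exactly.

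Each of these algorithms consists of a table and a rule for reading it. We call such a rule a *decoder*. The standard decoders inspect only the $k$ counters of the queried item. But an item that disturbs one of these counters also appears in the other $k-1$ rows, so a better decoder could try to locate it there and subtract it. More rows make this easier.

Aamand, Indyk and Vakilian [AIV19] studied the standard decoders for the Zipfian frequencies $f_j=1/j$. For CM with $k\ge2$ they found an expected error of $\Theta(k\log(kn/B)/B)$. For CS with odd $k$ and $3\le k\le\sqrt B$, they placed it between $\Omega(\sqrt k/(B\log k))$ and $O(\sqrt k/B)$. They concluded that a constant $k$ is preferable to the customary $k=\Theta(\log n)$. This leaves open whether a table with many rows holds less information, or is merely being read badly.

### 1.1 Our results

We answer this question up to constant factors. Throughout, the hash functions are truly random and $n\ge CB\log^2(2k)$. The error is that of the worst item in the worst input whose frequencies are within a fixed factor $1\pm\eta$ of Zipf's law. Upper bounds for CM assume an even number of buckets per row.

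- Every decoder for a CM or CS table has expected error $\Omega(\sqrt{\min\{k,\log(n/B)\}}/B)$ (Theorem 3.1). This is our main result. For $3\le k\le\log(n/B)$, it shows that no decoder improves the $O(\sqrt k/B)$ bound of [AIV19] by more than a constant factor.
- For every $k\ge3$, a decoder using $O(nk)$ operations matches this bound (Theorem 4.1). So the cost of additional rows stops growing at $k=\log(n/B)$, and the two tables are equally informative up to constant factors.
- With a perfect oracle for the $\Theta(B)$ heaviest items, the optimal error is $\Theta(1/B)$ for every $k$ (Theorem 5.1).

| | Standard decoder, $f_j=1/j$ [AIV19] | Best decoder, $f_j=(1\pm\eta)/j$ |
|---|---|---|
| **CM**, $k\ge3$ | $\Theta\big(\frac{k\log(kn/B)}{B}\big)$ | $\Theta\big(\frac{\sqrt{\min\{k,\log(n/B)\}}}{B}\big)$ |
| **CS**, $k\ge3$ | $\Omega\big(\frac{\sqrt k}{B\log k}\big)$ and $O\big(\frac{\sqrt k}{B}\big)$ | $\Theta\big(\frac{\sqrt{\min\{k,\log(n/B)\}}}{B}\big)$ |
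| **Learned CS** | $\Omega(1/B)$, tight for $k=1$ | $\Theta(1/B)$ |

*Table 1: Expected error of the worst item, with $k$ rows and $B$ counters in total, under the assumptions above.*

The first two results also hold for the frequency-weighted error of [HIKV19, AIV19] when $n\le B^{O(1)}$. For a general Zipf exponent $\alpha>1/2$ and $k\ge2\alpha+1$, the optimal error per item is $\Theta(\min\{k,\log(n/B)\}^{\alpha-1/2}/B^\alpha)$.

A CS table with $k=B$ is the product of $f$ with a dense random sign matrix, a standard measurement scheme in compressed sensing. For $\alpha=1$, its best decoder is therefore worse by a factor $\Theta(\sqrt{\log(n/B)})$ than the median of three rows of the same total size.

The constant $\eta$ may be arbitrarily small, but our lower bound needs it to be positive. We do not prove that bound for the exact vector $f_j=1/j$.

### 1.2 Related work

The closest work is [AIV19], whose upper bound for CS builds on Minton and Price [MP14]. Following [PW11], the paper [MP14] also proves a point query lower bound for all linear sketches, on inputs made of spikes and Gaussian noise. An argument that applies to all sketches with $B$ counters cannot give our result, because three rows achieve error $O(1/B)$ on our inputs.

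Later work on the Zipfian model changes the data structure. Aamand et al. [ACN+23] combine several CS tables with thresholding and obtain weighted error $O((\log B+\operatorname{poly}\log\log n)/(B\log n))$. Further algorithms with a heavy hitter oracle are studied in [ACG+25, SB26].

Other decoders for hashed counters include message passing [LMP+08], likelihood estimators [Tin18] and smoothed Bayesian estimators [BFS23]. In particular, it was known that the minimum can be a poor way to read a CM table. We know of no earlier lower bound for arbitrary decoders on power-law inputs that grows with the number of rows.

### 1.3 Our techniques

We describe the case $\alpha=1$. Put $\kappa=\min\{k,\log(n/B)\}$.

**Lower bound.** We use the items of rank about $B/\kappa$ and beyond as noise. If the decoder did not know their hash values, this noise would hide a change of about $\sqrt\kappa/B$ in another frequency. The difficulty is that the decoder knows every hash value.

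We therefore choose each noise item at random from a large group of otherwise light items. We show that the resulting noise has little mutual information with the hash functions, so knowing them is of little help. This is a form of soft covering [Wyn75, HV93]. Applied at a single scale, it would lose a logarithmic factor, since the choices must supply the entropy of all the bits in all the counters. We avoid the loss by using geometrically decreasing frequencies, with each level hidden by the next one.

Choosing one item per group is familiar from sparse recovery lower bounds [MP14] and from sparse superposition codes [JB12]. For the last level we use a second moment calculation over overlaps, as is done for sparse regression in [RXZ19].

**Upper bound.** For small $k$ the median suffices. For large $k$ we spend up to half of the rows on a sparse approximation of $f$, and use the others to estimate the residual. The approximation is refined in stages with fresh rows, an idea from sparse recovery (see, e.g., [GLPS12]).

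### 1.4 Structure of the paper

Section 2 defines the model. Section 3 proves the lower bound and Section 4 the matching upper bound. Section 5 treats the learned sketches. The standard inequalities that we use are collected in Appendix A.

## 2 Preliminaries

The items are $[n]=\{1,\dots,n\}$. A table has $k$ rows of width $w$, and $B=kw$. Logarithms are natural, and $L=\log(n/B)$. We write $f^{(m)}$ for $f$ with its $m$ largest entries set to zero.

**Count-Min.** Let $h_1,\dots,h_k:[n]\to[w]$ be independent and truly random. The *signature* of item $x$ is the matrix $a_x\in\{0,1\}^{k\times w}$ with ones at the positions $(\ell,h_\ell(x))$. The table is $\sum_x f_xa_x$.

**Count-Sketch.** Here the ones are replaced by independent random signs $s_\ell(x)$. The *row estimate* of $f_x$ is $s_\ell(x)$ times counter $(\ell,h_\ell(x))$. For any real vector $f$, the row estimates of $f_x$ are independent and unbiased, and each has variance at most $\|f\|_2^2/w$.

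**Remark 2.1.** Pair up the buckets of a CM table of width $2w$ and take the difference within each pair. This gives a CS table of width $w$, as noted in [LPT21]. It therefore suffices to prove lower bounds for CM and upper bounds for CS.

**Zipfian Distribution.** Fix $\alpha>1/2$ and $\eta\in(0,1)$. A vector $f$ is *near-Zipfian* if the items can be ranked as $x_1,\dots,x_n$ so that

$$|j^\alpha f_{x_j}-1|\le\eta\qquad\text{for all }j\in[n].$$

Implied constants depend only on $\alpha$ and $\eta$ unless we say otherwise. A near-Zipfian vector satisfies

$$\|f^{(m)}\|_2^2=O(m^{1-2\alpha})\qquad\text{for all }m\ge1.\tag{1}$$

**Estimation Error.** A decoder is any function, possibly randomized, that maps the table and the hash functions to a vector $\tilde f\in\mathbb R^n$. Its *item error* and its *weighted error* are

$$\sup_f\max_x\mathbb E|\tilde f_x-f_x|\qquad\text{and}\qquad\sup_f\frac1{\|f\|_1}\sum_xf_x\,\mathbb E|\tilde f_x-f_x|,$$

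where $f$ ranges over the near-Zipfian vectors. The weighted error is at most the item error.

**Learning Augmented Sketches.** A perfect oracle names the $B_h$ heaviest items, where $B_h\le B$ and $B_h=\Theta(B)$. These are counted exactly, and the other items go into a table with $B$ counters. The decoder sees both parts.

## 3 Lower Bounds for Decoding Count-Min with Zipfians

**Theorem 3.1.** *There is a constant $C=C(\alpha,\eta)$ such that the following holds. Let $k\ge1$, $n\ge CB\log^2(2k)$ and $\kappa=\min\{k,L\}$. Every decoder for a CM table of width $w\ge2$, or a CS table of width $w\ge1$, has item error*

$$\Omega\big(\kappa^{\alpha-1/2}/B^\alpha\big).$$

*For $\alpha>1$ its weighted error obeys the same bound. For $\alpha=1$ its weighted error is*

$$\Omega\left(\frac{\sqrt\kappa}{B}\cdot\frac{\log(2B/\kappa)}{\log n}\right).$$

We work with CM until the end of the section. The hard inputs will all be permutations of one vector, so the theorem holds even if the decoder is told the multiset of frequencies.

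### 3.1 The hard distribution

Choose an integer $q\ge4$ that is sufficiently large in terms of $\alpha$ and $\eta$, and put $\Lambda=\max\{128,12\alpha,4q\}$. We choose $C$ last. We may thus assume that $L$ exceeds any given constant and that $\log(2k)\le e^{L/2}$.

For later use, we let $\kappa$ be any number in $[1,\min\{k,L\}]$. Define

$$\lambda=\lceil\Lambda k/\kappa\rceil,\qquad K=\lambda w,\qquad M=\lceil e^{L/4}\rceil .$$

Then $K\ge\lambda\ge\Lambda$ and $\Lambda B/\kappa\le K\le2\Lambda B/\kappa$. For $t\ge0$ define

$$K_t=\lceil2^{t/\alpha}K\rceil,\qquad R_t=q2^{t/\alpha}K,\qquad v_t=R_t^{-\alpha}=2^{-t}(qK)^{-\alpha}.$$

Let $T$ be the least integer with $2^{T/\alpha}\ge2\kappa\log(2k)$. Then $2^{T/\alpha}\le8\kappa\log(2k)$, and so

$$K_T\ge8B\log(2k),\qquad\sum_{t=0}^TK_t=O(Be^{L/2}),\qquad T=O(L).\tag{2}$$

Let $S\ge0$ be the least integer with $4^S\ge\kappa$. Since $4^T\ge2^{T/\alpha}\ge\kappa$, we have $S\le T$. Put

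$$\varepsilon=v_S\ge\frac{(qK)^{-\alpha}}{2\sqrt\kappa}=\Omega\big(\kappa^{\alpha-1/2}/B^\alpha\big).\tag{3}$$

Finally, fix an integer $i_0$ with $q\le i_0\le K$.

We divide the items in advance into three kinds. All random choices below are uniform, and are independent of each other and of the hash functions.

1. **Noise groups.** For each level $t=0,\dots,T$ there are $K_t$ groups of $M$ items. In each group one item is chosen and gets frequency $n^{-\alpha}+v_t$. The others get $n^{-\alpha}$.
2. **Test pairs.** For each $i$ with $i_0<i\le i_0+K$ there is a pair of items. One is chosen and gets frequency $(2i)^{-\alpha}+\varepsilon$. The other gets $(2i)^{-\alpha}$.
3. **Remaining items.** Each has a fixed rank $j$, among those not assigned below, and has frequency $j^{-\alpha}$.

We check that there are enough items and that $f$ is always near-Zipfian. By (2) and $n=Be^L$, both $M\sum_tK_t$ and $R_T+K_T$ are at most $n/q$ when $L$ is large. Assign ranks as follows.

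- Test pair $i$ gets the ranks $2i-1$ and $2i$, which are at most $4K\le R_0$. At these ranks $j^\alpha f_{x_j}$ lies between $(1-1/q)^\alpha$ and $1+(4/q)^\alpha$.
- The chosen items of level $t$ get the first $K_t$ ranks above $R_t$. These are at most $(1+2/q)R_t\le R_{t+1}$. Here $j^\alpha f_{x_j}$ lies between $1$ and $(1+2/q)^\alpha+q^{-\alpha}$.
- The unchosen items of the noise groups get the last ranks. Here $j^\alpha f_{x_j}$ lies between $(1-1/q)^\alpha$ and $1$.

For large $q$, all of these values are within $\eta$ of $1$.

Let $A$ be the list of signatures of all items in noise groups. Let $Z_t$ be the sum of the chosen signatures at level $t$, and let

$$Z=\sum_{t=0}^Tv_tZ_t.$$

When we do not condition on $A$, the chosen signatures are independent and uniform. In particular, the rows of $Z$ are then independent.

### 3.2 The noise is nearly independent of the hash functions

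We bound the mutual information $I(A;Z)$. For random variables $U,V$ with finite support, put

$$\Gamma(U;V)=\sum_{u,v}\frac{\Pr[U=u,V=v]^2}{\Pr[U=u]\Pr[V=v]}.$$

Jensen's inequality gives $I(U;V)\le\log\Gamma(U;V)\le\Gamma(U;V)-1$. Also, $\Gamma$ is multiplicative over independent pairs $(U,V)$.

The first lemma handles one group that is hidden by the next level.

**Lemma 3.2.** *Let $G$ be a list of $M$ independent random signatures, and let $X$ be a uniformly chosen entry of $G$. Let $W$ be a sum of $N\ge2w$ further independent random signatures. Then*

$$I(G;2X+W)\le(e^{6B/N}-1)/M.$$

*Proof.* Write $V=2X+W$. For each $v$, the random variable $\Pr[V=v\mid G]$ is an average of $M$ independent copies of $\Pr[V=v\mid X]$. Comparing variances gives

$$\Gamma(G;V)-1=(\Gamma(X;V)-1)/M.$$

The rows of $(X,V)$ are independent, so $\Gamma(X;V)=\gamma^k$, where $\gamma$ is the value for one row. It remains to show that $\gamma\le e^{6w/N}$.

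In one row, let $b$ be the bucket of $X$, and let $y\in\mathbb Z^w$ be the row of $V$. Let $Q$ be the multinomial law of $N+2$ balls in $w$ buckets. Then

$$\Pr[y\mid b]=Q(y)\,r_b(y),\qquad\text{where }r_b(y)=\frac{w^2y_b(y_b-1)}{(N+1)(N+2)}.$$

Since $\sum_by_b=N+2$, we have $\sum_by_b^2\ge(N+2)^2/w$. Therefore

$$\frac{\Pr[y]}{Q(y)}=\frac1w\sum_br_b(y)\ge\frac{N+2-w}{N+1}\ge1-\frac wN\ge e^{-2w/N}.$$

Given $b$, the variable $y_b-2$ has law $\operatorname{Bin}(N,1/w)$. Hence $\mathbb E[y_b(y_b-1)]\le N^2/w^2+4N/w+2$, and

$$\gamma=\mathbb E\left[\frac{\Pr[y\mid b]}{\Pr[y]}\right]\le e^{2w/N}\left(1+\frac{4w}N+\frac{2w^2}{N^2}\right)\le e^{6w/N}.\qquad\square$$

No further level hides the last one, but it has enough groups to hide itself.

**Lemma 3.3.** *Let $G$ consist of $N\ge8B\log(2k)$ groups of $M\ge30$ independent random signatures. Choose one signature from each group, uniformly and independently, and let $W$ be their sum. Then $I(G;W)\le1+4B/M$.*

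*Proof.* Let $W'$ be formed from the same $G$ with new independent choices. Then

$$\Gamma(G;W)=\sum_z\frac{\Pr[W=W'=z]}{\Pr[W=z]}.$$

The two sets of choices agree in $s\sim\operatorname{Bin}(N,1/M)$ groups. Given the choices, $W$ and $W'$ share $s$ summands, and all the distinct summands are independent. By independence of the rows,

$$\Gamma(G;W)=\mathbb E[\gamma_s^k],\qquad\text{where }\gamma_s=\Gamma\big((b_1,\dots,b_s);y\big).$$

Here $b_1,\dots,b_N$ are independent uniform buckets and $y$ is their histogram.

The number $\gamma_s$ is the squared Hilbert–Schmidt norm of the map $\varphi(y)\mapsto\mathbb E[\varphi(y)\mid b_1,\dots,b_s]$, as one sees in the basis of normalized indicator functions. We evaluate this norm in another basis.

Take an orthonormal basis $\psi_0=1,\psi_1,\dots,\psi_{w-1}$ for the functions of one uniform bucket. The products $\prod_j\psi_{c_j}(b_j)$ are orthonormal. Their normalized sums over the permutation orbits of $(c_1,\dots,c_N)$ form an orthonormal basis for the functions of $y$. For $r\le N$ there are $\binom{r+w-2}{r}$ orbits with exactly $r$ nonzero indices. In such an orbit, conditional expectation keeps the products whose nonzero indices lie in the first $s$ positions, and it annihilates the others. The fraction kept is $\binom sr/\binom Nr\le(s/N)^r$. For $s\le N/2$ this gives

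$$\gamma_s\le\sum_{r\ge0}\binom{r+w-2}{r}\Big(\frac sN\Big)^r=\Big(1-\frac sN\Big)^{-(w-1)}\le e^{2ws/N}.$$

Since $2B/N\le1$, these values of $s$ contribute at most

$$\mathbb E\,e^{2Bs/N}\le\exp\big(N(e^{2B/N}-1)/M\big)\le e^{4B/M}.$$

For every $s$, the number $\gamma_s$ is at most the number of histograms, which is at most $(2eN/w)^w$. Put $u=N/B\ge8\log(2k)$. Then $\log(2eku)\le u$, so $\gamma_s^k\le(2eku)^B\le e^N$. Also $\Pr[s>N/2]\le2^NM^{-N/2}\le e^{-N}$. The values $s>N/2$ thus contribute at most $1$.

Altogether $\Gamma(G;W)\le e^{4B/M}+1$, and we take logarithms. $\square$

**Lemma 3.4.** *For the hard distribution, $I(A;Z)\le K/10$.*

*Proof.* Order the groups of levels $0,\dots,T-1$ by increasing level. Let $A_u$ be the list of signatures of group $u$, and let $X_u$ be its chosen signature. Let $A_{\rm last}$ list the signatures of level $T$. The chain rule gives

$$I(A;Z)=\sum_uI(A_u;Z\mid A_{<u})+I\big(A_{\rm last};Z\mid(A_u)_u\big).$$

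Suppose that group $u$ has level $t$. Since $v_t=2v_{t+1}$, the pair $(Z,A_{<u})$ is a function of $2X_u+Z_{t+1}$ and of variables independent of $(A_u,X_u,Z_{t+1})$. Data processing and Lemma 3.2 give

$$I(A_u;Z\mid A_{<u})\le I(A_u;2X_u+Z_{t+1})\le\frac{e^{6B/K_t}-1}{M}\le\frac{6B}{K_t}\cdot\frac{e^{L/8}}M.$$

In the last step we used $e^x-1\le xe^x$ and $6B/K_t\le6\kappa/\Lambda\le L/8$.

In the same way, the last term of the chain rule is at most $I(A_{\rm last};Z_T)$. By (2), Lemma 3.3 applies to it. Summing over all groups,

$$I(A;Z)\le1+\frac{(4+6Te^{L/8})B}{M}=1+O(BLe^{-L/8}).$$

For large $L$ this is at most $1+B/L\le2K/\Lambda\le K/10$. $\square$

### 3.3 The noise hides a small shift

The top level of noise is widely spread, but it lies on a coarse lattice. The next lemma shows that the lower levels can fill the gaps. We write $d_H^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, and use the same notation for the laws of random variables.

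**Lemma 3.5.** *Let $D\ge1$ be an integer and let $X=DY+U_1+U_2+U_3$. Here $Y\sim\operatorname{Bin}(\lambda,1/2)$, the $U_i$ are uniform on $\{0,\dots,D-1\}$, and all four are independent. Then $d_H^2(X,X+1)\le4/(\lambda D^2)$.*

*Proof.* Put $\pi_j=\Pr[Y=j]$. Let $p$ be the law of $X$ and $p_2$ the law of $DY+U_1+U_2$. Call $\{jD,\dots,jD+D-1\}$ cell $j$. For $x=jD+r$ in this cell, $p_2(x)=((r+1)\pi_j+(D-1-r)\pi_{j-1})/D^2$. Hence

$$p_2(x)-p_2(x-1)=\frac{\pi_j-\pi_{j-1}}{D^2},$$

$$p_2(x)+p_2(x-1)=\frac{(2r+1)\pi_j+(2(D-1-r)+1)\pi_{j-1}}{D^2}.$$

Now $p(x)$ is the average of $p_2$ over the window $\{x-D+1,\dots,x\}$. Suppose that this window contains $c_j$ points of cell $j$. Any $c_j$ distinct positive odd numbers sum to at least $c_j^2$, so

$$p(x)-p(x-1)=D^{-3}\sum_jc_j(\pi_j-\pi_{j-1}),\qquad p(x)+p(x-1)\ge D^{-3}\sum_jc_j^2(\pi_j+\pi_{j-1}).$$

By Cauchy–Schwarz, with the convention $0/0=0$,

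$$\big(\sqrt{p(x)}-\sqrt{p(x-1)}\big)^2\le\frac{(p(x)-p(x-1))^2}{p(x)+p(x-1)}\le D^{-3}\sum_{j:\,c_j>0}\frac{(\pi_j-\pi_{j-1})^2}{\pi_j+\pi_{j-1}}.$$

We sum over $x$, noting that each cell meets fewer than $2D$ windows. The lemma follows because, for $Y'\sim\operatorname{Bin}(\lambda+1,1/2)$,

$$\sum_j\frac{(\pi_j-\pi_{j-1})^2}{\pi_j+\pi_{j-1}}=2\,\mathbb E\Big(1-\frac{2Y'}{\lambda+1}\Big)^2=\frac2{\lambda+1}.\qquad\square$$

**Lemma 3.6.** *For any fixed signatures $a,a'$, the laws of $Z+\varepsilon a$ and $Z+\varepsilon a'$, not conditioned on $A$, have total variation distance at most $1/4$.*

*Proof.* Consider a row in which $a$ and $a'$ use different buckets $b$ and $b'$. Condition on the set of chosen noise items that land in $\{b,b'\}$, and on the buckets of all the other chosen noise items. Let $N_t\sim\operatorname{Bin}(K_t,2/w)$ count the items of level $t$ in this set.

The entries outside $\{b,b'\}$ and the sum of entries $b$ and $b'$ are now fixed, and they are the same under both laws. So the row is determined by entry $b$. This entry is $F+\varepsilon$ under the first law and $F$ under the second, where

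$$F=\sum_tv_t\operatorname{Bin}(N_t,1/2)$$

with independent summands.

Let $t^*\in\{0,\dots,S+1\}$ be least such that $N_t\ge\lambda$ for all $t$ with $t^*\le t\le S$. Suppose that $t^*\le S$, and put $D=2^{S-t^*}$. In units of $\varepsilon$, an item of level $t$ contributes $2^{S-t}$ times a fair bit. So $\lambda$ items of level $t^*$ contribute $D\cdot\operatorname{Bin}(\lambda,1/2)$. One item from each of the levels $t^*+1,\dots,S$ together contribute a uniform element of $\{0,\dots,D-1\}$, and three disjoint such collections are available.

Thus $F/\varepsilon$ is the variable of Lemma 3.5 plus an independent remainder. The conditional value of $d_H^2$ is therefore at most $4^{t^*+1}/(\lambda4^S)$. If $t^*=S+1$, we use the trivial bound $2$.

Since $\mathbb EN_t\ge2\lambda2^{t/\alpha}$, the Chernoff bound gives

$$\Pr[t^*=t+1]\le\Pr[N_t<\lambda]\le\exp(-\lambda2^{t/\alpha}/4)\le8^{-t}/\lambda.$$

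The last step uses $2^{t/\alpha}\ge1+(t\log2)/\alpha$ and $\lambda\ge\max\{128,12\alpha\}$. By convexity, the unconditional value of $d_H^2$ for this row is at most

$$\frac4{\lambda4^S}\Big(1+\sum_{t\ge0}\frac{4^{t+1}8^{-t}}\lambda\Big)+\frac{2\cdot8^{-S}}\lambda\le\frac7{\lambda4^S}.$$

Rows in which $a$ and $a'$ agree contribute nothing, and the rows are independent. For the whole table we get

$$d_H^2\le\frac{7k}{\lambda4^S}\le\frac7\Lambda<\frac1{16}.$$

The total variation distance is at most $d_H$. $\square$

### 3.4 Arbitrary decoders

We now combine Lemmas 3.4 and 3.6. Knowing $A$ may give the decoder up to $K/10$ nats of information, but this amount is shared among $K$ test pairs.

**Lemma 3.7.** *Let $f$ be drawn from the hard distribution. For every decoder and every item $x$ in a test pair, $\mathbb E|\tilde f_x-f_x|\ge\varepsilon/16$.*

*Proof.* Let $A_{\rm test}$ list the signatures of the test items. Let the bit $\beta_i$ record the choice in pair $i$, and let $X_i$ be the chosen signature. Put

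$$V=Z+\varepsilon\sum_iX_i.$$

The table equals $V$ plus a linear combination of signatures with fixed coefficients. The signatures of the remaining items are independent of everything else. We may therefore regard the decoder as a randomized function of $(A,A_{\rm test},V)$.

First withhold $A$. Given $A_{\rm test}$ and all bits other than $\beta_i$, finding $\beta_i$ amounts to distinguishing the two laws in Lemma 3.6. The chain rule and Fact A.2 give

$$H(\beta\mid A_{\rm test},V)\ge\sum_iH\big(\beta_i\mid A_{\rm test},V,(\beta_j)_{j\ne i}\big)\ge\tfrac34K\log2\ge0.51K.$$

Revealing $A$ lowers this entropy by

$$I(\beta;A\mid A_{\rm test},V)\le I(A;\beta,A_{\rm test},V)=I(A;\beta,A_{\rm test},Z)=I(A;Z).$$

The last equality holds because $(\beta,A_{\rm test})$ is independent of $(A,Z)$. By Lemma 3.4, it follows that $H(\beta\mid A,A_{\rm test},V)\ge0.41K$.

The joint law of these variables is invariant under permuting the test pairs. By subadditivity, $H(\beta_i\mid A,A_{\rm test},V)\ge0.41$ for every $i$. The binary entropy of $1/8$ is less than $0.38$. So, by Fano's inequality, every guess for $\beta_i$ is wrong with probability at least $1/8$.

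If $x$ belongs to pair $i$, an estimate of $f_x$ with error less than $\varepsilon/2$ determines $\beta_i$. The error is thus at least $\varepsilon/2$ with probability at least $1/8$. $\square$

*Proof of Theorem 3.1.* Take $\kappa=\min\{k,L\}$ and $i_0=q$. The bound on the item error follows from Lemma 3.7 and (3), by averaging over $f$.

For the weighted error, note that $\|f\|_1$ is the same for all $f$ in the support. By Lemma 3.7, the average weighted error is at least

$$\frac\varepsilon{16\|f\|_1}\sum_{i=q+1}^{q+K}2(2i)^{-\alpha}.$$

If $\alpha>1$, the sum is $\Omega(1)$ and $\|f\|_1=O(1)$. If $\alpha=1$, the sum is at least $\log(K/(2q))\ge\log(2B/\kappa)$, and $\|f\|_1=O(\log n)$.

The bounds for CS follow from Remark 2.1, after doubling $C$. $\square$

**Remark 3.8.** Some assumption on the hash functions is needed. If they may be designed freely, one bucket in each row can serve as a dump. The other buckets of a $k$-row CM table can then simulate a table with three rows and $\Theta(B)$ counters.

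## 4 Tight Bounds for Decoding Count-Sketch with Zipfians

**Theorem 4.1.** *Let $k\ge2\alpha+1$ and $n\ge3B$. A CS table of any width, or a CM table of even width, has a decoder with item error*

$$O\big(\min\{k,L\}^{\alpha-1/2}/B^\alpha\big).$$

*The decoder computes all $n$ estimates with $O(nk)$ arithmetic operations, comparisons and hash evaluations.*

We use two lemmas. The first is Theorem 4.1 of [MP14], in our notation.

**Lemma 4.2** (Minton and Price). *Consider CS with $g$ rows, width $w\ge2$ and truly random hashing. For $0<u\le1$, the median estimate of a given item has error greater than $u\|f^{(w)}\|_2/\sqrt w$ with probability at most $2e^{-\Omega(gu^2)}$.*

**Lemma 4.3.** *Let $g$ be odd and $\tau\ge0$. For each item $x$, let $y_x$ be the median of $g$ independent estimates of $f_x$. Suppose that for every $u\ge1$, each estimate has error greater than $u\tau$ with probability at most $u^{-1/\alpha}/64$. Then*

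$$\Pr[|y_x-f_x|>u\tau]\le4^{-g}u^{-(g+1)/(2\alpha)}\qquad\text{for }u\ge1.\tag{4}$$

*Suppose further that $m\le n$ and $g\ge8\alpha+\log(n/m)$. Let $\hat f$ keep the $m$ entries of $y$ that are largest in absolute value, and be zero elsewhere. Then*

$$\mathbb E\|f-\hat f\|_2^2\le3\|f^{(m)}\|_2^2+12m\tau^2.\tag{5}$$

*Proof.* If the median has error greater than $u\tau$, then so do at least $(g+1)/2$ of the estimates. A union bound over at most $2^g$ subsets gives (4).

Put $e=y-f$. Let $U$ be the set of kept entries and $U^*$ the set of the $m$ largest entries of $f$. Match $U^*\setminus U$ bijectively with $U\setminus U^*$. If $x$ is matched to $x'$, then $|y_x|\le|y_{x'}|$, and so $f_x^2\le3(f_{x'}^2+e_x^2+e_{x'}^2)$. It follows that

$$\|f-\hat f\|_2^2\le3\|f^{(m)}\|_2^2+4\sum_{x\in U\cup U^*}e_x^2\le3\|f^{(m)}\|_2^2+8m\tau^2+4\sum_{x\in[n]}(e_x^2-\tau^2)_+.$$

By (4) and the assumption on $g$,

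$$\mathbb E(e_x^2-\tau^2)_+\le4^{-g}\tau^2\int_1^\infty2u^{-3}\,du\le\frac mn\tau^2.$$

This proves (5). $\square$

*Proof of Theorem 4.1.* By Remark 2.1 we may assume a CS table. We first bound the error of one row estimate. Use a union bound for collisions with items of frequency above $z$, and Chebyshev's inequality for the other items. This shows that the error exceeds $z$ with probability at most

$$\frac1w\sum_x\min\{1,f_x^2/z^2\}\le\frac1w\int_0^\infty\min\{1,4y^{-2\alpha}/z^2\}\,dy=O(z^{-1/\alpha}/w).$$

So the row estimates satisfy the hypothesis of Lemma 4.3 with some $\tau_0=O(w^{-\alpha})$. By (1), we may also take $\tau_0\ge\|f^{(w)}\|_2/\sqrt w$. Let $C_1$ be a large constant, to be fixed below.

**Few rows: $k\le C_1L$.** If $w=1$, the mean of the row estimates has expected error at most $\|f\|_2/\sqrt k=O(k^{-1/2})$. If $w\ge2$, take the median of $g$ rows, where $g\in\{k-1,k\}$ is odd. Since $g+1\ge2\alpha+1$, Lemma 4.2 and (4) bound its expected error by

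$$\tau_0\int_0^12e^{-\Omega(gu^2)}\,du+\tau_04^{-g}\int_1^\infty u^{-1-1/(2\alpha)}\,du=O(\tau_0/\sqrt k).$$

In both cases the error is $O(w^{-\alpha}k^{-1/2})=O(k^{\alpha-1/2}/B^\alpha)$, as required.

**Many rows: $k>C_1L$.** Put $m_t=2^tw$, and let $J$ be the largest integer with $m_J\le B/(C_1L)$. Note that $J\ge0$. Let $g_t$ be the least odd integer that is at least $8\alpha+\log(n/m_t)$, and let $r=\lceil768\cdot4^\alpha\rceil$. We compute approximations $\hat f_0,\dots,\hat f_J$ of $f$, using fresh rows in each stage. Write $E_t=\mathbb E\|f-\hat f_t\|_2^2$.

In stage $0$, take the median of $g_0$ row estimates for each item and keep the $m_0$ largest entries in absolute value. By (1) and (5), $E_0=O(m_0^{1-2\alpha})$.

In stage $t\ge1$, take $g_t$ batches of $r2^t$ rows. By linearity, we can compute these rows for the residual $\rho=f-\hat f_{t-1}$. Each batch estimates $f_x$ by $(\hat f_{t-1})_x$ plus the mean of its row estimates of $\rho_x$. Given the earlier stages, these estimates are independent and unbiased, with variance at most $\|\rho\|_2^2/(rm_t)$.

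By Chebyshev's inequality and $1/\alpha<2$, the hypothesis of Lemma 4.3 holds with $\tau=8\|\rho\|_2/\sqrt{rm_t}$. Take medians over the batches, and let $\hat f_t$ keep the $m_t$ largest entries in absolute value. Then (1) and (5) give

$$E_t\le O(m_t^{1-2\alpha})+\frac{768}rE_{t-1}\le O(m_t^{1-2\alpha})+4^{-\alpha}E_{t-1}.$$

Thus $c_t=E_tm_t^{2\alpha-1}$ satisfies $c_t\le O(1)+c_{t-1}/2$. It follows that $E_J=O(m_J^{1-2\alpha})$.

We have $m_J>B/(2C_1L)$, so $g_t\le8\alpha+2+L+\log(2C_1L)+(J-t)$. The number of counters used in all stages is therefore at most

$$r\sum_{t=0}^Jm_tg_t=O\big(m_J(L+\log C_1)\big)=O\Big(B\cdot\frac{1+\log C_1}{C_1}\Big),$$

where the implied constants do not depend on $C_1$. Fix $C_1$ so that this is at most $B/2$.

At least $k/2$ rows remain. We output $(\hat f_J)_x$ plus the mean of their row estimates of $(f-\hat f_J)_x$. The expected error is at most

$$\sqrt{2E_J/B}=O\Big(\sqrt{(B/L)^{1-2\alpha}/B}\Big)=O\big(L^{\alpha-1/2}/B^\alpha\big).$$

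Each row is used once, at cost $O(n)$, and selection takes linear time. This gives the operation count. $\square$

Theorems 3.1 and 4.1 together determine the optimal error.

**Corollary 4.4.** *Let $k\ge2\alpha+1$ and $n\ge CB\log^2(2k)$. For CS, and for CM of even width, the optimal item error on near-Zipfian inputs is*

$$\Theta\big(\min\{k,\log(n/B)\}^{\alpha-1/2}/B^\alpha\big).$$

*The optimal weighted error has the same order if $\alpha>1$. It also has this order if $\alpha=1$ and $n\le B^c$, with constants depending additionally on $c$.*

## 5 Decoding Learned Sketches for Zipfians

The loss in Theorem 3.1 comes from items of rank between about $B/\kappa$ and $B$. They dominate the noise, yet the table does not let the decoder remove them. A heavy hitter oracle does remove them.

**Theorem 5.1.** *Let $k\ge1$ and $n\ge CB\log^2(2k)$. Consider learned CS, or learned CM of even width, with a perfect oracle for the $B_h$ heaviest items, where $B_h\le B$ and $B_h=\Theta(B)$. The optimal item error on near-Zipfian inputs is $\Theta(B^{-\alpha})$.*

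*Proof.* For the upper bound, consider CS. The heavy items have no error. For any other item, the mean of the row estimates is unbiased. By (1), its variance is at most $\|f^{(B_h)}\|_2^2/B=O(B^{-2\alpha})$, with a constant that also depends on $B/B_h$.

For the lower bound, consider CM and use the hard distribution with $\kappa=1$ and $i_0=K$. All items in test pairs and noise groups then have rank above $2K\ge2\Lambda B$. Their frequencies are at most $2(2\Lambda B)^{-\alpha}<B^{-\alpha}$. So the $B_h$ heaviest items and their frequencies are the same for every input in the support.

Removing these items from the table only changes the fixed coefficients in the proof of Lemma 3.7. That lemma therefore still applies, and it gives error at least $\varepsilon/16=\Omega(B^{-\alpha})$. Remark 2.1 transfers each bound to the other table. $\square$

For $\alpha=1$ and $k\ge3$, a perfect oracle thus improves the optimal item error by a factor of $\Theta(\sqrt{\min\{k,\log(n/B)\}})$. Up to a constant, one gains the same factor by using three rows and no oracle. This comparison concerns the item error only. The weighted error benefits further from the oracle, because the most frequently queried items are answered exactly [ACN+23].

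## References

[ACG+25] A. Aamand, J. Y. Chen, S. Gollapudi, S. Silwal, H. Wu. Learning-augmented frequent directions. ICLR 2025.

[ACN+23] A. Aamand, J. Y. Chen, H. L. Nguyen, S. Silwal, A. Vakilian. Improved frequency estimation algorithms with and without predictions. NeurIPS 2023.

[AIV19] A. Aamand, P. Indyk, A. Vakilian. (Learned) frequency estimation algorithms under Zipfian distribution. arXiv:1908.05198.

[BFS23] M. Beraha, S. Favaro, M. Sesia. A smoothed-Bayesian approach to frequency recovery from sketched data. arXiv:2309.15408.

[CCF02] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[CM05] G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. J. Algorithms, 2005.

[GLPS12] A. C. Gilbert, Y. Li, E. Porat, M. J. Strauss. Approximate sparse recovery: optimizing time and measurements. SIAM J. Comput., 2012.

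[HIKV19] C.-Y. Hsu, P. Indyk, D. Katabi, A. Vakilian. Learning-based frequency estimation algorithms. ICLR 2019.

[HV93] T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Trans. Inf. Theory, 1993.

[JB12] A. Joseph, A. R. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. IEEE Trans. Inf. Theory, 2012.

[LMP+08] Y. Lu, A. Montanari, B. Prabhakar, S. Dharmapurikar, A. Kabbani. Counter braids: a novel counter architecture for per-flow measurement. SIGMETRICS 2008.

[LPT21] K. G. Larsen, R. Pagh, J. Tětek. CountSketches, feature hashing and the median of three. ICML 2021.

[MP14] G. T. Minton, E. Price. Improved concentration bounds for Count-Sketch. SODA 2014.

[PW11] E. Price, D. P. Woodruff. (1+ε)-approximate sparse recovery. FOCS 2011.

[RXZ19] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. COLT 2019.

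[SB26] L. Schmierer, I.-O. Bercea. The heavy hitter oracle: enhancing frequency estimation in skewed data streams. arXiv:2611.39793.

[Tin18] D. Ting. Count-Min: optimal estimation and tight error bounds using empirical error distributions. KDD 2018.

[Wyn75] A. D. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

## A Standard inequalities

Besides the chain rule and data processing for mutual information, we use the following facts.

**Fact A.1** (Hellinger distance). The quantity $d_H^2$ is at most $2$. It is jointly convex and is subadditive over product distributions. It does not increase when the same randomized map is applied to both distributions. The total variation distance is at most $d_H$.

**Fact A.2** (Testing a bit). Let $\beta$ be a fair bit, and let $\delta$ be the total variation distance between the two conditional laws of an observation $V$. Then $H(\beta\mid V)\ge(1-\delta)\log2$. Indeed, the best guess for $\beta$ errs with probability $(1-\delta)/2$, and the binary entropy of any $p\le1/2$ is at least $2p\log2$. Conversely, by Fano's inequality, if some guess based on $V$ errs with probability $p$, then $H(\beta\mid V)$ is at most the binary entropy of $p$.

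**Fact A.3** (Chernoff). A binomial random variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
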